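# ON THE RISKS ATTAINABLE IN SEQUENTIAL ESTIMATION OF A REGRESSION FUNCTION IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Let $Y_1,Y_2,\dots$ be independent normal vectors in $R^l$ with identity covariance matrix and unknown mean $m$. We regard $m$ as a regression function, described either by its values at $l$ design points or by its first $l$ coefficients in an orthonormal basis. The second description gives the white noise model of nonparametric regression. The number $l$ may be far larger than the sample size, and none of our constants depends on it.

Samanta [19] proved, for independent pairs $(X_i,Y_i)$, that a recursive kernel estimate based on a random number $N_t$ of observations is asymptotically normal, with independent components at distinct points, when $N_t/t$ tends in probability to a positive constant. That theorem takes the stopping variable as given. We ask what can be achieved by choosing it well.

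Following Robbins [17], we charge an amount $c$, $0<c\le1$, for each observation. A procedure consists of a stopping time $N$ and an estimate $\hat m$, both possibly randomized, and its risk is

$$R(m)=E_m\|\hat m-m\|^2+cE_mN. \tag{1}$$

For one unknown mean the best sample size is about $s_0=c^{-1/2}$ and the risk is of order $\sqrt c$. For a function, the best sample size depends on its smoothness, sparsity or other structure, which is seldom known.

Martinsek [15] gave an asymptotically efficient stopping rule for bounding the error of a kernel density estimate under fixed smoothness assumptions. Efromovich [8] showed that sharp adaptive estimation with assigned risk over Sobolev classes requires the smoothness to be known within a factor of two. Carpentier, Eisert, Gross and Nickl [4] used confidence sets to stop the estimation of a low rank matrix. Dimitrakakis and Savu-Krohn [6] balanced error against cost using models of the learning curve. Each of these works concerns particular estimates, classes or models.

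In this paper we prescribe a target $r(m)$ and determine whether the risk can be kept within a constant multiple of it. The target may be any function satisfying conditions (i)–(iii) of the next section. These require $r\ge\sqrt c$, symmetry, monotonicity along rays, and a midpoint inequality with a constant $B$. They cover nested families of symmetric convex classes, and also nonconvex schemes such as approximation by $k$ elements of a dictionary.

By a prior we mean a probability measure with finite support. For $s>0$, a prior $\pi$ and a set $A\subset R^l$ we define the energies

$$I_s(\pi)=\iint e^{s\langle m,v\rangle}\,d\pi(m)\,d\pi(v),\qquad \mathcal E_s(A)=\inf_{\pi(A)=1}I_s(\pi), \tag{2}$$

with $\mathcal E_s(\emptyset)=\infty$. We then put

$$A_a=\{m:\|m\|^2\ge a\,r(m)\},\qquad \kappa=\inf\{a\ge1:\mathcal E_{s_0}(A_a)\ge2\}. \tag{3}$$

Our main result, Theorem 2, concerns procedures which take $O(c^{-1/2})$ observations on the average when $m=0$. For fixed $B$, the least possible value of $\max\{1,\sup_m R(m)/r(m)\}$ among them is of the exact order $\kappa$. If $r(0)$ is of order $\sqrt c$, any procedure meeting the target is of this kind. *Such a target is therefore attainable up to a bounded factor if and only if $\kappa$ is bounded.* No separate entropy condition is needed.

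The proof rests on two facts. The first, Theorem 1, is that for every set $A$ the energy determines, up to an absolute factor, the sample size needed to test $m=0$ against $m\in A$. The lower bound is the second moment method (Ingster and Suslina [10]). It has been compared with upper bounds for many special sets, including ellipsoids and sparse vectors [2], [5], Besov balls [14], combinatorial families [1], and quadratically convex orthosymmetric sets [16]. Related energy criteria occur in Kahane's multiplicative chaos [12]. We know of no earlier proof that the method is sharp for arbitrary sets.

The second fact, Lemma 3, explains the role of $c^{-1/2}$. A budget $t$ buys $n=t/c$ observations. The error of a suitably chosen estimate, if its squared norm is of order $t$, escapes a test based on about $(n/t)^{1/2}=c^{-1/2}$ observations, whatever $t$ may be. One test of a simple hypothesis, applied to residuals, can thus decide at every stage whether to stop.

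As applications we find, among procedures with $E_0N=O(c^{-1/2})$, the order of the best risk for symmetric convex classes, for Besov balls with $1\le p\le2$, and for sparse vectors. On Besov balls with $p<2$ it exceeds, by a power of $1/c$, the risk available when the class is known.

All results are for Gaussian noise of known variance and squared Euclidean loss. We do not prove them for random design regression. The constants are not sharp, and the procedure is not claimed to be computationally efficient.

## 2. Main Result

We consider functions $r:R^l\to(0,\infty]$ with the following properties, where $B\ge1$:

(i) $r(m)\ge\sqrt c$;

(ii) $r(\lambda m)\le r(m)$ whenever $-1\le\lambda\le1$;

(iii) $r\big((m+v)/2\big)\le B\max\{r(m),r(v)\}$.

The value $r(m)=\infty$ means that nothing is demanded at $m$.

REMARK 1. Let $\Theta_1\subset\Theta_2\subset\cdots$ be convex sets symmetric about $0$, and let $\sqrt c\le r_1\le r_2\le\cdots$. Then $r(m)=\inf\{r_j:m\in\Theta_j\}$ satisfies (i)–(iii) with $B=1$.

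REMARK 2. Let $\Sigma_k$ be the set of linear combinations of at most $k$ elements of any dictionary, for example of wavelets, ridge functions or rank one matrices. Let $h(k)\ge\sqrt c$ and $h(k+k')\le h(k)+h(k')$. Since $\Sigma_k+\Sigma_{k'}\subset\Sigma_{k+k'}$, the function

$$r(m)=\inf_{k\ge1}\{\operatorname{dist}(m,\Sigma_k)^2+h(k)\}$$

satisfies (i)–(iii) with $B=2$.

For real $s>0$, a *sample of size $s$* is a vector with law $N(m,s^{-1}I)$. It can be obtained from $\lceil s\rceil$ observations by averaging and adding independent noise. Tests may be randomized, and the power function $\beta(m)$ is the probability of rejection at $m$. The letter $C$ denotes absolute constants.

Expanding the exponential in (2), as in the low degree method [13], gives

$$I_s(\pi)=1+\sum_{d\ge1}\frac{s^d}{d!}\Big\|\int m^{\otimes d}\,d\pi(m)\Big\|^2. \tag{4}$$

In particular $I_s(\pi)$ is nondecreasing in $s$.

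We begin with four lemmas, of which the first is classical.

LEMMA 1. *Let $\beta$ be the power function of a test based on a sample of size $s$, or on $Y_1,\dots,Y_s$ if $s$ is an integer. For every prior $\pi$,*

$$\Big|\int\beta\,d\pi-\beta(0)\Big|\le\tfrac12\{I_s(\pi)-1\}^{1/2}.$$

PROOF. Let $\Lambda$ be the likelihood ratio of the mixture with respect to $m=0$. Then $E_0\Lambda=1$ and $E_0\Lambda^2=I_s(\pi)$. If $\phi$ is the test function, the left side equals $|E_0(\Lambda-1)(\phi-\frac12)|$, and Schwarz's inequality applies. ∎

The next lemma is in the spirit of Cartan's lower bound for polynomials. Its constant depends neither on the degree nor on the dimension.

LEMMA 2. *Let $Q$ be a polynomial on $\mathbb C^l$ of degree at most $d$, where $d\ge1$, and let $Q(m)\ne0$. Let $W$ be a random vector in $\mathbb C^l$ such that $e^{i\varphi}W$ has the law of $W$ for every real $\varphi$. Then for $\varepsilon>0$,*

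$$P\big[\,|Q(m+W)|\le\varepsilon^d|Q(m)|\,\big]\le2\sqrt\varepsilon .$$

PROOF. For fixed $W$ there are complex numbers $a_1,\dots,a_d$, possibly zero, such that

$$Q(m+zW)=Q(m)\prod_{j=1}^d(1-a_jz),\qquad z\in\mathbb C .$$

Let $\varphi$ be uniform on $[0,2\pi]$ and independent of $W$. For real $b$ we have $|1-be^{i\varphi}|\ge|\sin\varphi|$. Hence, by rotation, every complex $a$ satisfies

$$E|1-ae^{i\varphi}|^{-1/2}\le\frac2\pi\int_0^{\pi/2}\Big(\frac{2x}{\pi}\Big)^{-1/2}dx=2 .$$

Hölder's inequality with $d$ equal exponents gives

$$E\left|\frac{Q(m+e^{i\varphi}W)}{Q(m)}\right|^{-1/(2d)}\le2 .$$

The assertion follows from Markov's inequality and the invariance of $W$. ∎

LEMMA 3. *Let $0<\alpha\le\frac12$, and let $\beta$ be the power function of a test based on a sample of size $s$, with $\beta(0)\le\alpha$. Let $S\subset R^l$ be nonempty and let $u>0$. Suppose that*

$$\beta\big(\sqrt u\,\xi/\|\xi\|\big)\ge\tfrac12\quad\text{for all }\xi\in S-S\text{ with }\|\xi\|^2>u. \tag{5}$$

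*If $n\ge s^2u/\alpha^2$, there is a randomized estimate $\tilde m$, based on a sample of size $n$ and taking values in a countable subset of $S$, such that*

$$E_m\,\beta(m-\tilde m)\le5\alpha\quad\text{for all }m\in S .$$

PROOF. Put $L(\xi)=\beta(\xi)$ if $\|\xi\|^2\le u$, and $L(\xi)=1$ otherwise. We first bound the Bayes risk for the loss $L(m-\tilde m)$. The argument uses the Gaussian tails of Bayes estimation errors (compare [9]).

Let $m$ be drawn from a prior on $S$, and let $Y$ be a sample of size $n$. Draw $\tilde m$ from the posterior distribution, independently of $m$ given $Y$. The triples $(m,\tilde m,Y)$ and $(\tilde m,m,Y)$ have the same law. Consequently

$$\xi=m-\tilde m=(Y-\tilde m)-(Y-m)$$

is symmetric, and is the difference of two vectors each having law $N(0,n^{-1}I)$. By Schwarz's inequality,

$$Ee^{\langle\xi,h\rangle}\le e^{2\|h\|^2/n},\qquad h\in R^l .$$

Let $\eta=\xi$ if $\|\xi\|^2\le u$, and $\eta=\sqrt u\,\xi/\|\xi\|$ otherwise. Then $\eta$ is also symmetric, so that

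$$Ee^{\langle\eta,h\rangle}=E\cosh\langle\eta,h\rangle\le E\cosh\langle\xi,h\rangle\le e^{2\|h\|^2/n}.$$

For an independent copy $\eta'$ of $\eta$ we obtain

$$Ee^{s\langle\eta,\eta'\rangle}\le e^{2s^2u/n}\le e^{2\alpha^2}\le1+4\alpha^2 .$$

Lemma 1, applied to the law of $\eta$, gives $E\beta(\eta)\le2\alpha$. By (5) we have $L(\xi)\le2\beta(\eta)$. Hence

$$EL(m-\tilde m)\le4\alpha. \tag{6}$$

We now remove the prior. Put $\delta=\alpha(n+s)^{-1/2}$ and let $T$ be a maximal $\delta$-separated subset of $S$. Each bounded set contains only finitely many points of $T$. Let $\mathcal D$ consist of the families $q=(q_v)_{v\in T}$ of nonnegative elements of $L_\infty(R^l)$ with $\sum_vq_v\le1$. It is convex, and compact in the product of the weak-star topologies. For $m\in T$ define

$$G_m(q)=\sum_{v\in T}\{1-L(m-v)\}\,E_mq_v(Y).$$

Only finitely many terms are nonzero, so $G_m$ is linear and continuous.

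Let $F\subset T$ be finite. By (6), for every prior $\pi$ on $F$ there is a $q\in\mathcal D$ with $\int G_m(q)\,d\pi\ge1-4\alpha$. By the separating hyperplane theorem in $R^F$, a single $q$ satisfies $G_m(q)\ge1-4\alpha$ for all $m\in F$. By compactness, some $q$ does so for all $m\in T$.

Let $\tilde m=v$ with probability $q_v(Y)$, any remaining probability being given to a fixed point of $T$. Since $\beta\le L\le1$, we have $E_m\beta(m-\tilde m)\le4\alpha$ on $T$.

Finally, $E_m\beta(m-\tilde m)$ is the probability that the given test rejects when applied to $Y'-\tilde m$, where $Y'$ is an independent sample of size $s$. The total variation distance between the laws of $(Y,Y')$ at $m$ and at $v$ is at most $(n+s)^{1/2}\|m-v\|$. Every point of $S$ is within $\delta$ of $T$, so the bound $5\alpha$ holds on $S$. ∎

LEMMA 4. *Let $\Gamma$ be a set of $M$ coordinates.*

(a) *If $I_s(\pi)<2$ and $d\ge2$ is even, then*

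$$\int\sum_{i\in\Gamma}m_i^d\,d\pi\le M^{1/2}(d/s)^{d/2}.$$

(b) *Let $k$ be an integer with $1\le k\le\sqrt M$, and let $0<s\mu^2\le\log\{1+M/(4k^2)\}$. There is a prior with $I_s(\pi)<2$ under which $m$ has exactly $k$ nonzero coordinates, all in $\Gamma$ and all equal to $\pm\mu$.*

PROOF. Keeping only the diagonal entries of the $d$-th tensor in (4), we get $\sum_i(\int m_i^d\,d\pi)^2\le d!/s^d$. Schwarz's inequality and $d!\le d^d$ give (a).

For (b), take $k$ disjoint subsets of $\Gamma$ of size $g=\lfloor M/k\rfloor\ge M/(2k)$. Independently in each subset, put $\mu$ with a random sign at a uniformly chosen coordinate. Then

$$I_s(\pi)=\Big\{1+\frac{\cosh(s\mu^2)-1}{g}\Big\}^k\le\exp\Big\{\frac kg\cdot\frac M{4k^2}\Big\}\le e^{1/2}<2. \qquad ∎$$

We can now solve the testing problem. The addition of imaginary noise in the proof is a device known from unbiased estimation (Stefanski [20]). Here it supplies the invariance required by Lemma 2.

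THEOREM 1. *Let $A$ be any subset of $R^l$ and let $s>0$.*

(a) *If $\mathcal E_s(A)<2$, every test based on a sample of size $s$ satisfies*

$$\beta(0)+\sup_{m\in A}\{1-\beta(m)\}>\tfrac12 .$$

(b) *If $\mathcal E_s(A)\ge2$ and $0<\alpha<1$, there is a test based on a sample of size $256\alpha^{-5}s$ such that*

$$\beta(0)\le\alpha,\qquad 1-\beta(\lambda m)\le\alpha\lambda^{-1/2}\quad\text{for all }m\in A,\ \lambda\ge1. \tag{7}$$

PROOF. Part (a) follows from Lemma 1.

For (b), the test functions form a weak-star compact subset of $L_\infty(R^l)$, and each inequality in (7) defines a closed subset. We may therefore assume that $A$ is finite and nonempty. After multiplying all vectors by $\sqrt s$ we may also assume that $s=1$. We then observe $Y=m+\sigma Z$, where $Z$ is standard normal and $\sigma^2=\alpha^5/256$.

Let $\pi$ minimize $I_1$ among priors on $A$, and put $\Delta=I_1(\pi)-1\ge1$. Differentiating $I_1$ along the segment from $\pi$ to the point mass at $m$ gives

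$$\int e^{\langle m,v\rangle}\,d\pi(v)\ge1+\Delta,\qquad m\in A. \tag{8}$$

Extend the scalar product bilinearly to $\mathbb C^l$ and define

$$Q_d(z)=\frac1{d!}\int\langle z,v\rangle^d\,d\pi(v),\qquad \Delta_d=\int Q_d\,d\pi,\qquad d\ge1 .$$

By (4), $\Delta_d\ge0$ and $\sum_d\Delta_d=\Delta$. By (8), $\sum_dQ_d(m)\ge\Delta$ on $A$. Hence each $m\in A$ has a degree $d\ge1$ for which

$$Q_d(m)\ge2^{-d}\Delta. \tag{9}$$

Generate an independent standard normal vector $Z'$, and put $W=Z+iZ'$ and $\delta=\alpha^2/4$. The test rejects when

$$|Q_d(Y+i\sigma Z')|>(\delta/2)^d\Delta\quad\text{for some }d\ge1 .$$

For real vectors $v,v'$ we have $E\exp\{\langle W,v\rangle+\langle\overline W,v'\rangle\}=e^{2\langle v,v'\rangle}$. Comparing homogeneous terms yields

$$E\langle W,v\rangle^d\langle\overline W,v'\rangle^d=d!\,2^d\langle v,v'\rangle^d .$$

Therefore $E|Q_d(W)|^2=2^d\Delta_d\le2^d\Delta^2$. Chebyshev's inequality now gives

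$$\beta(0)\le\sum_{d\ge1}(8\sigma^2/\delta^2)^d=\sum_{d\ge1}(\alpha/2)^d\le\alpha .$$

Suppose next that the mean is $\lambda m$, with $m\in A$, and take $d$ as in (9). By homogeneity $Q_d(\lambda m)\ge(\lambda/2)^d\Delta$. Acceptance thus implies

$$|Q_d(\lambda m+\sigma W)|\le(\delta/\lambda)^d\,Q_d(\lambda m).$$

By Lemma 2 this event has probability at most $2(\delta/\lambda)^{1/2}=\alpha\lambda^{-1/2}$. ∎

We come to the main theorem. Lemma 4(a), with $d=2$ and $M=l$, shows that $\kappa\le2\sqrt l$ under (i), so $\kappa$ is finite. Checking an estimate on fresh residuals is familiar from confidence sets [18], [4]. Lemma 3 allows the check to be made with a test designed only for the hypothesis $m=0$.

THEOREM 2. *Let $0<c\le1$, and let $\kappa$ be defined by* (3).

(a) *If $r$ satisfies* (i)–(iii), *there is a procedure with a bounded stopping time such that*

$$R(0)\le CB\sqrt c\qquad\text{and}\qquad R(m)\le CB\kappa\,r(m)\quad\text{for all }m .$$

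(b) *Let $r$ satisfy* (i) *and* (ii), *and let $a_0\ge1$, $a_1>0$. Suppose that a procedure satisfies*

$$E_0N\le a_0c^{-1/2}\qquad\text{and}\qquad E_m\|\hat m-m\|^2\le a_1r(m)\quad\text{for all }m .$$

*Then $\mathcal E_{s_0}(A_{256a_0a_1})\ge2$, and hence $\kappa\le\max\{1,256a_0a_1\}$.*

*In particular, let $r$ satisfy* (i)–(iii) *and $r(0)\le B\sqrt c$. Then the infimum $a^*$ of the numbers $a\ge1$ for which some procedure has $R\le ar$ satisfies*

$$\tfrac1{16}(\kappa/B)^{1/2}\le a^*\le CB\kappa .$$

PROOF. (a) Put $\bar r(0)=\sqrt c$, and $\bar r(m)=2\kappa r(m)$ for $m\ne0$. This function satisfies (i)–(iii) with the same $B$. (When one of the two vectors in (iii) is zero, use (ii).) It suffices to obtain $R\le CB\bar r$.

The set $A=\{m:\|m\|^2\ge\bar r(m)\}$ equals $A_{2\kappa}$, so $\mathcal E_{s_0}(A)\ge2$. Fix $\alpha=1/40$ and $s_1=256\alpha^{-5}s_0$. Take the test given by Theorem 1(b) for $A$, and let $\beta$ be its power function.

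Suppose that $B\max\{\bar r(m),\bar r(v)\}\le w$ and that $\xi=m-v$ satisfies $\|\xi\|^2\ge4w$. By (ii) and (iii), $\bar r(\xi/2)\le w$. By (ii) again, $\sqrt w\,\xi/\|\xi\|\in A$. Hence

$$1-\beta\big(\lambda\sqrt w\,\xi/\|\xi\|\big)\le\alpha\lambda^{-1/2},\qquad\lambda\ge1. \tag{10}$$

For $k\ge0$ define

$$t_k=2^k\sqrt c,\qquad S_k=\{m:\bar r(m)\le t_k\},\qquad n_k=4Bt_ks_1^2/\alpha^2 .$$

Each $S_k$ contains $0$. Taking $w=Bt_k$ and $\lambda=2$ in (10) verifies (5) for $S=S_k$ and $u=4Bt_k$. Lemma 3 therefore gives an estimate $\tilde m_k\in S_k$, based on a sample of size $n_k$, with

$$E_m\beta(m-\tilde m_k)\le\tfrac18,\qquad m\in S_k. \tag{11}$$

Let $k_1$ be the least integer $k\ge0$ with $2^k\ge\sqrt l$. The procedure runs through stages $k=0,1,\dots,k_1$, always using fresh observations.

At a stage $k<k_1$, compute $\tilde m_k$. Then take $2(k+4)$ independent samples of size $s_1$, subtract $\tilde m_k$ from each, and apply the test to each difference. If at least $k+4$ of the tests accept, stop and report $\tilde m_k$. Otherwise pass to the next stage.

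At stage $k_1$, report the mean of $\lceil2^{k_1}s_0\rceil$ new observations. Its mean squared error is at most $l/(2^{k_1}s_0)\le t_{k_1}$.

Fix $m$ with $\bar r(m)<\infty$, and let $K$ be the stage at which the procedure stops. Stage $k$ uses at most $CB2^ks_0$ observations. Summing over the stages gives

$$cN\le CBt_K. \tag{12}$$

Let $k_0$ be the least $k\ge0$ with $t_k\ge\bar r(m)$, so that $t_{k_0}\le2\bar r(m)$. By (11) and Markov's inequality for the proportion of rejections, the conditional probability of continuing beyond any stage $k\ge k_0$ is at most $1/4$. Thus $P_m[K\ge k_0+j]\le4^{-j}$, and

$$E_mt_K\le t_{k_0}\sum_{j\ge0}2^j4^{-j}\le4\bar r(m). \tag{13}$$

Together, (12) and (13) bound the expected cost.

To bound the error, put $w_k=B\max\{\bar r(m),t_k\}$. Condition on reaching a stage $k<k_1$ and on the value of $\tilde m_k$, and suppose that $\|m-\tilde m_k\|^2=\lambda^2w_k$ with $\lambda\ge2$. By (10), the probability of stopping at this stage is at most

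$$\binom{2k+8}{k+4}(\alpha\lambda^{-1/2})^{k+4}\le(4\alpha)^{k+4}\lambda^{-2}\le4^{-k}\lambda^{-2}.$$

Stopping at stage $k$ with squared error at least $4w_k$ therefore contributes at most $4^{-k}w_k$ to the mean squared error. We have $w_k\le2^kB\bar r(m)$, and (13) gives $E_mw_K\le5B\bar r(m)$. Including the last stage, we obtain

$$E_m\|\hat m-m\|^2\le4E_mw_K+\sum_{k\ge0}4^{-k}w_k\le22B\bar r(m).$$

This proves (a).

(b) Suppose that a prior $\pi$ on $A_{256a_0a_1}$ has $I_{s_0}(\pi)<2$. Then $r$ is finite on its support, and hence at $0$. Let $\pi'$ be the image of $\pi$ under multiplication by $(8a_0)^{-1/2}$, and put $n=\lfloor8a_0s_0\rfloor$. By (4), $I_n(\pi')<2$. By (ii), every $v$ in the support of $\pi'$ satisfies

$$\|v\|^2\ge32a_1r(v)\ge32a_1r(0).$$

The event

$$F=\{N\le n,\ \|\hat m\|^2\le8a_1r(0)\}$$

depends only on $Y_1,\dots,Y_n$ and the randomization. Markov's inequality gives $P_0(F)\ge3/4$.

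For $v$ in the support of $\pi'$, on $F$ we have $\|\hat m\|\le\|v\|/2$, and so $\|\hat m-v\|^2\ge8a_1r(v)$. Hence $P_v(F)\le1/8$. It follows that $P_0(F)-\int P_v(F)\,d\pi'(v)\ge5/8$, contrary to Lemma 1. This proves (b).

For the last assertion use (a), and apply (b) with $a_0=aB$ and $a_1=a$. ∎

REMARK 3. Condition (iii) cannot be omitted from (a). Let $r=\sqrt c$ on the double cone $\|m\|\le2|m_1|$, and $r=\infty$ elsewhere. Lemma 4(a), with $M=1$ and $d=2$, gives $\kappa\le8$. However, the cone contains balls of arbitrarily large radius. Translating such a ball to the origin and applying Theorem 2(b) and Lemma 4(b) shows that the least value of $\sup R/r$ tends to infinity with $l$.

We turn to the applications. For a nonempty convex set $\Theta$ symmetric about $0$, define

$$\rho(\Theta)=\inf\big\{u\ge\sqrt c:\ \mathcal E_{s_0}(\{m\in\Theta:\|m\|^2\ge u\})\ge2\big\}.$$

COROLLARY 1. (a) *For every such $\Theta$ there is a procedure with $R(0)\le C\sqrt c$ and $\sup_\Theta R\le C\rho(\Theta)$. If $\rho(\Theta)>\sqrt c$, every procedure with $E_0N\le a_0c^{-1/2}$, where $a_0\ge1$, has*

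$$\sup_\Theta R\ge\rho(\Theta)/(256a_0).$$

(b) *For any family of such sets which is totally ordered by inclusion, there is a single procedure with $R(0)\le C\sqrt c$ such that every member $\Theta$ satisfies*

$$\sup_\Theta R\le C\rho(\Theta)\log\{2+\log(\rho(\Theta)/\sqrt c)\}.$$

PROOF. For (a), apply Theorem 2 with $r=\sqrt c$ on $\Theta$ and $r=\infty$ elsewhere. Then $\kappa\sqrt c=\rho(\Theta)$.

For (b), let $\Theta_j$, $j\ge1$, be the union of $\{0\}$ and all members with $\rho(\Theta)<2^j\sqrt c$. Put $\lambda_j=5\log_2(j+1)$ and $r_j=\lambda_j2^j\sqrt c$, and define $r$ as in Remark 1. Then $A_1$ is contained in the union of the sets

$$D_j=\{m\in\Theta_j:\|m\|^2\ge r_j\}.$$

A prior on $D_j$ has finite support, and so is carried by a single member with $\rho(\Theta)<2^j\sqrt c$. Shrinking it by the factor $\lambda_j^{-1/2}$ shows that $I_{s_0/\lambda_j}\ge2$. Jensen's inequality then gives $I_{s_0}\ge2^{\lambda_j}=(j+1)^5$.

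Any prior on $A_1$ gives mass at least $(j+1)^{-2}$ to some $D_j$. The kernel in (2) is positive, so the energy of this prior is at least $(j+1)^{-4}(j+1)^5\ge2$. Thus $\kappa=1$. Now apply Theorem 2(a), noting that $\Theta\subset\Theta_j$ for $j=1+\lfloor\log_2(\rho(\Theta)/\sqrt c)\rfloor$. ∎

REMARK 4. Let $\Theta$ be symmetric and convex, and let $n\varepsilon^2\ge1$. Suppose that $n$ observations suffice to test $0$ against $\{m\in\Theta:\|m\|\ge\varepsilon\}$ with error probabilities adding to at most $1/2$. Take $c=n^{-2}$. By Theorem 1(a) and Corollary 1, an average of at most $Cn^2\varepsilon^2$ observations suffices to estimate every $m\in\Theta$ with mean squared error at most $C\varepsilon^2$. Jia and Polyanskiy [11] obtained a relation of this kind for convex sets invariant under all changes of sign of the coordinates. Here central symmetry is enough.

For the next corollary, divide $m$ into blocks $m^{(j)}$ of $2^j$ coordinates, $0\le j\le J$, as in a wavelet expansion. The Besov ball of smoothness $\gamma$ is

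$$\Theta(\gamma,p)=\{m:\|m^{(j)}\|_p\le2^{-j\tau}\text{ for all }j\},\qquad\tau=\gamma+\tfrac12-\tfrac1p .$$

The exponent below corresponds to the testing rate of Lepski and Spokoiny [14]. We derive it directly from the energy.

COROLLARY 2. *Let $1\le p\le2$, $\tau>0$ and $2^J\ge1/c$. Put $\gamma'=\gamma-\frac1{2p}+\frac14$. Then*

$$\rho(\Theta(\gamma,p))\asymp c^{2\gamma'/(4\gamma'+1)},$$

*with constants depending only on $\gamma$ and $p$. As $c\to0$, this is therefore the order of the least maximal risk on $\Theta(\gamma,p)$ among procedures with $E_0N=O(c^{-1/2})$.*

PROOF. Define $M_*$ by $M_*^{2\tau+1/p}=s_0$. Then $1\le M_*\le1/c$ and

$$M_*^{1/2}/s_0=c^{2\gamma'/(4\gamma'+1)} .$$

Let $\pi$ be a prior on the ball with $I_{s_0}(\pi)<2$, and write $M=2^j$. Lemma 4(a) with $d=2$ gives

$$\int\|m^{(j)}\|^2d\pi\le2M^{1/2}/s_0. \tag{14}$$

For even $d>2$ define $\vartheta$ by $\frac12=\frac\vartheta p+\frac{1-\vartheta}d$. Since $\vartheta\to p/2$ as $d\to\infty$, we can fix $d$ so that $\omega=2\tau\vartheta-(1-\vartheta)/d>0$. The inequalities of Hölder and Jensen, together with Lemma 4(a), give

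$$\int\|m^{(j)}\|^2d\pi\le M^{-2\tau\vartheta}\big(dM^{1/d}/s_0\big)^{1-\vartheta}\le d\,(M/M_*)^{-\omega}M_*^{1/2}/s_0. \tag{15}$$

Summing (14) over $M\le M_*$ and (15) over $M>M_*$ bounds $\int\|m\|^2d\pi$ by a constant times $M_*^{1/2}/s_0$. This proves the upper bound for $\rho$.

For the lower bound, take the block with $M_*/2<M\le M_*$. Apply Lemma 4(b) with $k=\lfloor\sqrt M\rfloor$ and $s_0\mu^2=\log(5/4)$. The resulting vectors lie in the ball, because

$$k^{1/p}|\mu|\le M_*^{1/(2p)}s_0^{-1/2}=M_*^{-\tau}\le M^{-\tau}.$$

Their squared norm $k\mu^2$ is at least a constant times $M_*^{1/2}/s_0$. The last assertion follows from Corollary 1(a). ∎

REMARK 5. If the ball is known, $n$ observations give mean squared error $O(n^{-2\gamma/(2\gamma+1)})$ (Donoho and Johnstone [7]). A suitable fixed $n$ then gives risk $O(c^{2\gamma/(4\gamma+1)})$. For fixed $p<2$, no family of procedures achieves this order for all $\gamma$. Indeed, achieving it at $\gamma_2$ allows us to take $a_0=O(c^{-1/(8\gamma_2+2)})$ in Corollary 1(a). Since $\gamma'<\gamma$, this forces the loss of a power of $c$ at any given $\gamma$ once $\gamma_2$ is large enough.

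Our last application is to nonconvex classes, and has no iterated logarithm. Let $\Sigma_k$ be the set of vectors with at most $k$ nonzero coordinates, and put

$$\psi(k)=k\log_2(1+\sqrt l/k).$$

Up to constants, this is the sparse detection rate of [2], [5].

COROLLARY 3. *There is a procedure with $R(0)\le C\sqrt c$ and*

$$R(m)\le C\min_{k\ge1}\{\operatorname{dist}(m,\Sigma_k)^2+\sqrt c\,\psi(k)\}\quad\text{for all }m\in R^l .$$

*Conversely, every procedure with $E_0N\le a_0c^{-1/2}$, where $a_0\ge1$, satisfies*

$$\sup_{\Sigma_k}R\ge\sqrt c\,\psi(k)/(Ca_0),\qquad k=1,\dots,l .$$

PROOF. The function $\psi$ is increasing and subadditive, and $\psi(1)\ge1$. Let $r(m)$ be the minimum in the statement. By Remark 2 it satisfies (i)–(iii) with $B=2$.

Suppose that $I_{s_0}(\pi)<2$. By Lemma 4(a) and Markov's inequality, for each even $d\ge2$ the inequality

$$\|m\|_d^2\le4d\,l^{1/d}\sqrt c \tag{16}$$

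fails with $\pi$-probability at most $2^{-d}$. Some $m$ in the support of $\pi$ therefore satisfies (16) for all even $d$. By Hölder's inequality, the sum of its $k$ largest squared coordinates is at most $4dk(l/k^2)^{1/d}\sqrt c$.

Choose $d=2\lceil\log_2(1+\sqrt l/k)\rceil$ if $k\le\sqrt l$, and $d=2$ otherwise. In both cases the bound is at most $32\sqrt c\,\psi(k)$. Hence $\|m\|^2\le32r(m)$. It follows that $\kappa\le32$, and Theorem 2(a) gives the procedure.

For the converse, first let $k\le\sqrt l$. Lemma 4(b) gives a prior on $\Sigma_k$ with $I_{s_0}<2$, under which

$$\|m\|^2=\sqrt c\,k\log\{1+l/(4k^2)\}\ge\tfrac14(\log2)\sqrt c\,\psi(k).$$

Apply Theorem 2(b) with $r=\sqrt c$ on $\Sigma_k$ and $r=\infty$ elsewhere. For $k>\sqrt l$ use the subset $\Sigma_{\lfloor\sqrt l\rfloor}$, together with $\psi(\lfloor\sqrt l\rfloor)\ge\sqrt l/2$ and $\psi(k)\le\sqrt l/\log2$. ∎

REMARK 6. When $k$ is known, $n$ observations give mean squared error at most $Ck\log(el/k)/n$ on $\Sigma_k$ (Birgé and Massart [3]). A suitable fixed $n$ then gives risk at most $C\{ck\log(el/k)\}^{1/2}$. For $k\ge\sqrt l$, the risk in Corollary 3 is instead of order $(cl)^{1/2}$, the same as for the sample mean. A procedure which stops after $O(c^{-1/2})$ observations on pure noise thus gains nothing in order of risk from sparsity in this range.
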